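\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\title{Spurious Ritz Values in Filtered Subspace Iteration:\\ Distribution and Lifetime from a Gaussian Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtered subspace iteration for Hermitian interior eigenproblems produces spurious Ritz values that remain after the wanted eigenpairs have converged. We determine their number and location for a Gaussian starting block of size $p$, in exact arithmetic and without locking. We assume that the filter crosses its cutoff level transversally, at points where the eigenvalues follow a smooth density. For iteration counts $i$ between a logarithmic and a nearly linear bound, the number of spurious values is asymptotic to an explicit multiple of $p/i$, and their density is an explicit rational function. When there are two crossings, their residual norms lie asymptotically on a semicircle. The results also hold for filters chosen adaptively from a fixed finite family. For a fixed polynomial filter, a sufficiently regular spectrum, $p$ proportional to the dimension $n$ and an inverse polynomial tolerance, the classical stopping criterion needs at least $cn/\log n$ iterations, although the wanted eigenpairs converge in $O(\log n)$.
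\end{abstract}

\noindent\textbf{Key words.} Subspace iteration, Adaptive polynomial filtering, Spurious eigenvalues, Inertia, Random matrices

\section{Introduction}

Electronic structure calculations and vibration analysis often require many eigenpairs from the interior of the spectrum of a large sparse matrix. Let $A\in\mathbb C^{n\times n}$ be Hermitian, with eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$. The task is to compute the $n_e$ solutions of
\[
Av_j=\lambda_jv_j,\qquad \lambda_j\in[a,b].
\]
Filtered subspace iteration (FSI) repeatedly applies a filter $\rho(A)$ to a block of $p>n_e$ vectors and extracts Ritz pairs. Rational filters lead to FEAST \cite{Polizzi,TP}. Polynomial filters are used in EVSL \cite{EVSL}, in CJ-FEAST \cite{JZ}, and in the adaptive method of Xu, Ni, Li and Zhang \cite{XNLZ}.

The $p-n_e$ additional vectors accelerate convergence, but they can also create Ritz values in $[a,b]$ that belong to no eigenpair. Xu et al.\ report a run in which the wanted pairs are accurate after eleven steps, while other Ritz values stay in the interval with residuals near $10^{-1}$ and prevent termination. They propose a residual threshold for discarding such values. Their experiment raises a question: how many spurious Ritz values does FSI produce, where are they, and how long do they last?

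The classical theory \cite{Saad,TP,JZ} shows that spurious values eventually disappear if the $p$th and $(p+1)$st largest filtered eigenvalues differ in modulus. Zhao \cite{Zhao} gives entrywise asymptotics in this limit of a fixed matrix and many iterations. Tang and Polizzi \cite{TP} exhibit the mechanism behind a single spurious value: two eigenvalues on opposite sides of the interval have the same filter value, so their eigenvectors stay mixed. A spurious value close to an eigenvalue can spoil the corresponding Ritz vector \cite{JS}. For this reason Jia and Liu \cite{JL} argue that residual thresholds are unreliable on general subspaces and use refined vectors, while Shao \cite{Shao} randomizes the test space. Kuijlaars \cite{Kuijlaars} found the asymptotic distribution of Ritz values for the Lanczos method. We know of no corresponding law for the spurious Ritz values of FSI.

In this paper, we prove such a law for a Gaussian starting block, in exact arithmetic and without locking. To describe the simplest case, let the filter be fixed. Suppose that the $p$ eigenvalues with the largest $|\rho(\lambda_j)|$ fill an interval $[L,R]$ with $L<a<b<R$. Suppose also that $\rho'(L)\rho'(R)\ne0$, and that near $L$ and $R$ the eigenvalue counts follow a smooth positive density $p\,\omega$ up to an error $\Delta$. Definition~\ref{def:reg} gives the precise conditions. For $\log n\ll i\ll p/(\Delta+\log n)$, the number of spurious Ritz values in $[x,y]\subset[a,b]$ at step $i$ is, with high probability,
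\begin{equation}\label{eq:intro}
\frac pi\left(\kappa\log\frac{(y-L)(R-x)}{(x-L)(R-y)}+o(1)\right),
\qquad
\frac1\kappa=\frac{2|\rho'(L)|}{\omega(L)|\rho(L)|}+\frac{2|\rho'(R)|}{\omega(R)|\rho(R)|}.
\end{equation}
Each spurious value $\theta$ has residual norm $\sqrt{(\theta-L)(R-\theta)}+o(1)$. Thus the wanted residuals decay geometrically, the number of spurious values decays only like $1/i$, and the spurious residuals do not decay. Theorem~\ref{thm:main} also covers filters whose side lobes exceed the cutoff level. Under its hypotheses we treat adaptive degrees, and we show that the threshold of \cite{XNLZ} makes no mistake unless an eigenvalue is exponentially close to $a$ or $b$. For a fixed polynomial filter, a globally regular spectrum, $p$ proportional to $n$ and an inverse polynomial tolerance, we prove that the classical stopping criterion needs at least $cn/(\Delta+\log n)$ steps.

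The main tool is an estimate for the inertia of $G^*TG$, where $G$ is Gaussian and $T$ is indefinite with exponentially graded entries. The Marchenko--Pastur theory \cite{MP,BS} allows indefinite $T$, but it assumes a limiting spectral distribution and counts eigenvalues up to $o(p)$. Here $T$ has no such limit, and the whole effect is $o(p)$. Dimension-free results such as \cite{CM} concern positive $T$. We instead count the zeros of a determinant from an upper bound on a circle and a lower bound at its center. This principle goes back to Erd\H{o}s and Tur\'an \cite{ET}; see \cite{HS} for a use with random operators.

Section~\ref{sec:prelim} sets up the iteration and the assumptions. Section~\ref{sec:law} proves the inertia estimate and the distribution law. Section~\ref{sec:alg} draws the consequences for the algorithm, and Section~\ref{sec:concl} concludes.

Throughout, $\|\cdot\|$ is the $2$-norm, $\iota=\sqrt{-1}$, and $\ind(B)$ is the number of negative eigenvalues of a Hermitian matrix $B$. The distance between two subspaces of equal dimension is the norm of the difference of their orthogonal projectors. A Ritz pair $(\theta,u)$ has $\|u\|=1$ and residual $r=Au-\theta u$. We assume $n\ge3$.

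\section{Preliminaries}\label{sec:prelim}

\subsection{Filtered subspace iteration from a Gaussian block}

A \emph{Gaussian matrix} has independent standard normal entries, either real ($\beta=1$) or complex ($\beta=2$). The starting block $G$ is $n\times p$ Gaussian, and it is complex if $A$ is not real. After $i$ steps with real-valued filters $\rho^{(1)},\dots,\rho^{(i)}$, the search space is
\[
\V=\range(q(A)G),\qquad q=\rho^{(1)}\cdots\rho^{(i)}.
\]
The filters are deterministic except in Subsection~\ref{sec:adaptive}. Order the eigenvalues so that $|q(\lambda_j)|$ is nonincreasing, assume $q(\lambda_p)\neq0$, and set
\[
\psi(x)=\frac2i\log\left|\frac{q(x)}{q(\lambda_p)}\right|,\qquad w_j=e^{i\psi(\lambda_j)},\qquad W=\diag(w_j).
\]
Then $w_p=1$. By the invariance of the Gaussian law, we may take $A$ diagonal and $\V=\range(W^{1/2}G)$. By Sylvester's law of inertia, the number of Ritz values below $x$ is
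\begin{equation}\label{eq:N}
N(x)=\ind\big(G^*W(A-xI)G\big).
\end{equation}
If two subspaces are at distance $\epsilon$, they have orthonormal bases that differ by at most $\sqrt2\epsilon$. By Weyl's inequality, their ordered Ritz values differ by at most $3\|A\|\epsilon$.

The next lemma is a crude form of the standard convergence estimate \cite{Saad,Gu}.

\begin{lemma}\label{lem:conv}
Let $\ell\ge\log n$. With probability at least $1-2e^{-2\ell}$, the following statements hold.
\begin{enumerate}
\item If $w>1$ and $z\in\operatorname{span}\{v_j:w_j\ge w\}$ is a unit vector, then $\dist(z,\V)\le e^{6\ell}w^{-1/2}$.
\item If $u\in\V$ is a unit vector, then $|v_j^*u|\le e^{6\ell}w_j^{1/2}$ for every $j$.
\item The distance between $\V$ and $\operatorname{span}\{v_1,\dots,v_p\}$ is at most $e^{6\ell}w_{p+1}^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $G$ and $W$ after row $p$. Then $\V$ is the graph of $W_2^{1/2}G_2G_1^{-1}W_1^{-1/2}$, where $\|W_2\|\le1$ and $\|W_1^{-1}\|\le1$. All three statements follow if $\|G_2G_1^{-1}\|\le e^{6\ell}$. By Markov's inequality, $\|G_2\|_F\le ne^{\ell}$ except with probability $e^{-2\ell}$. The reciprocal norm of each column of $G_1^{-1}$ is distributed as the modulus of a standard normal variable. Hence $\|G_1^{-1}\|\le\sqrt p\,e^{3\ell}$ except with probability $pe^{-3\ell}\le e^{-2\ell}$.
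\end{proof}

\subsection{Polynomial filtering and the cutoff level}

The filters of \cite{XNLZ} are
\begin{equation}\label{eq:filter}
\rho^m_{k',k}(x)=c_0+\sum_{j=1}^{k'}c_j\left(\frac{\sin(j\pi/(k+1))}{j\pi/(k+1)}\right)^mT_j(x),\qquad 1\le k'\le k,
\end{equation}
where $T_j$ are the Chebyshev polynomials and $c_j$ are the Chebyshev coefficients of the indicator of $[a,b]\subset(-1,1)$. The degree $k'$ is selected at each step from the current Ritz values. Our analysis depends on the filters mainly through the points at which $|q|$ crosses the \emph{cutoff level} $|q(\lambda_p)|$.

\begin{definition}\label{def:reg}
Let $0<\delta\le\frac12$ and $\Delta\ge1$, and suppose that $\|A\|\le n$ and $b-a\ge\delta$. Step $i$ is \emph{$(\delta,\Delta)$-regular} if there are \emph{crossings} $x_1<\dots<x_M$ in $[-1/\delta,1/\delta]$, at least one on each side of $[a,b]$, with the following properties. The intervals $U_0=[a-\delta,b+\delta]$ and $U_s=[x_s-\delta,x_s+\delta]$, $1\le s\le M$, are disjoint, and:
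\begin{enumerate}
\item[(R1)] For $s\ge1$, $\psi(x_s)=0$, and $\psi$ is $C^2$ on $U_s$ with $\delta\le|\psi'|\le1/\delta$ and $|\psi''|\le1/\delta$.
\item[(R2)] $\psi(\lambda_j)\ge\delta^2$ if $\lambda_j\in U_0$, and $|\psi(\lambda_j)|\ge\delta^2$ if $\lambda_j\notin U_1\cup\dots\cup U_M$.
\item[(R3)] On each $U_s$ with $s\ge1$ there is a function $\omega$, with $\delta\le\omega\le1/\delta$ and $|\omega'|\le1/\delta$, such that $\big|\#\{j:\lambda_j\in I\}-p\int_I\omega\big|\le\Delta$ for every interval $I\subset U_s$.
\end{enumerate}
\end{definition}

The first part of (R2) says that the wanted eigenvectors converge at a fixed rate. The wanted eigenvalues may be clustered or multiple. A narrow interval should first be rescaled to length of order one, which is why we allow $\|A\|$ to be as large as $n$. Subsection~\ref{sec:stop} gives a class of problems for which every step is regular.

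Let $L$ and $R$ be the crossings nearest to $[a,b]$ on the left and on the right. For $L<x<R$, define
\begin{equation}\label{eq:Phi}
\nu_s=\frac{p\,\omega(x_s)}{i\,|\psi'(x_s)|},\qquad \nu=\sum_{s=1}^M\nu_s,\qquad
\Phi(x)=\sum_{x_s<a}\ \sum_{x_{s'}>b}\frac{\nu_s\nu_{s'}}{\nu}\log\frac{x-x_s}{x_{s'}-x}.
\end{equation}
The number $\nu_s$ is the density of the values $\log w_j$ near $0$ that come from $U_s$. Each $\nu_s$, and also $\Phi(b)-\Phi(a)$, lies between two positive multiples of $p/i$ that depend only on $\delta$.

\section{Distribution of the spurious Ritz values}\label{sec:law}

\subsection{Inertia of a Gaussian compression}

Let $T=\diag(t_1,\dots,t_n)$ be real, let $G$ be $n\times p$ Gaussian, and let $n_\pm(y)=\#\{j:\pm t_j>e^y\}$. In this subsection we assume that
\begin{equation}\label{eq:hyp}
|n_\pm(y)-p_\pm+\nu_\pm y|\le De^{|y|/2}\qquad\text{for all }y\in\mathbb R,
\end{equation}
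where $p_\pm$ are real, $p_++p_-=p$, $\nu_\pm>0$ and $1/K\le\nu_+/\nu_-\le K$. In words, about $p$ entries have modulus greater than one, and the logarithms of the moduli are nearly evenly spaced around that level. Put $\nu=\nu_++\nu_-$ and $\nu_*=\nu_+\nu_-/\nu$. Constants in this subsection depend only on $K$.

Define $F_\pm(z)=\sum_{\pm t_j>0}\log(1+|t_j|e^z)$ and $F=F_++F_-$.

\begin{lemma}\label{lem:F}
Let $\alpha_0=\pi\sqrt{K/(K+1)}$. For $|\re z|\le\pi$ and $|\im z|\le\alpha_0$,
\begin{equation}\label{eq:F}
F_\pm(z)=F_\pm(0)+p_\pm z+\tfrac12\nu_\pm z^2+O(D).
\end{equation}
Moreover, if $s_\pm\in[-\pi,\pi]$ and $\alpha,\alpha_\pm\in[0,\pi]$ satisfy $\alpha_++\alpha_-\ge\alpha$, then
\begin{equation}\label{eq:Fup}
\sum_\pm\re F_\pm(s_\pm+\iota\alpha_\pm)\le F(0)+\sum_\pm\big(p_\pm s_\pm+\tfrac12\nu_\pm s_\pm^2\big)-\tfrac12\nu_*\alpha^2+CD.
\end{equation}
\end{lemma}

\begin{proof}
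With $\sigma(z)=e^z/(1+e^z)$, we have
\[
F_\pm(z)-F_\pm(0)=\int_{\mathbb R}n_\pm(y)\big(\sigma(y+z)-\sigma(y)\big)\,dy.
\]
The kernel is $O(e^{-|y|})$ because $\alpha_0<\pi$. Its integrals against $1$ and $y$ are $z$ and $-z^2/2$, as one sees by differentiating in $z$. Thus \eqref{eq:hyp} gives \eqref{eq:F}.

The left side of \eqref{eq:Fup} does not decrease when $\alpha_\pm$ is replaced by $\tilde\alpha_\pm=\min\{\alpha_\pm,\alpha_0\}$. By \eqref{eq:F}, it suffices to show that $\nu_+\tilde\alpha_+^2+\nu_-\tilde\alpha_-^2\ge\nu_*\alpha^2$. If neither angle was changed, this is the Cauchy--Schwarz inequality. Otherwise it follows from $\nu_\pm\alpha_0^2\ge\nu_*\pi^2$.
\end{proof}

Write $T=T_+-T_-$ for the decomposition into positive and negative parts. We compare the random entire function $H$ with $e^Q$, where
\[
H(\zeta)=\frac1{p!}\det\big(G^*(T_++e^\zeta T_-)G\big),\qquad Q(\zeta)=F(0)+p_-\zeta+\tfrac12\nu_*\zeta^2.
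\]
Let $t_j(\zeta)$ be the diagonal entries of $T_++e^\zeta T_-$, and let $G_I$ consist of the rows of $G$ indexed by $I$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
H(\zeta)=\sum_{|I|=p}t_I(\zeta)X_I,\qquad t_I(\zeta)=\prod_{j\in I}t_j(\zeta),\qquad X_I=\frac{|\det G_I|^2}{p!}.
\end{equation}
By Gram--Schmidt orthogonalization, the Gram determinant of $p-d$ rows of $G$ is distributed as $\prod_{j=d+1}^pY_j$, with independent $Y_j\sim\chi^2_{\beta j}/\beta$.

\begin{lemma}\label{lem:upper}
For $|\zeta|\le\pi$, we have $\E|H(\zeta)e^{-Q(\zeta)}|^2\le3p^2e^{CD}$.
\end{lemma}

\begin{proof}
Let $d=|I\setminus J|$ and condition on the rows in $I\cap J$. The remaining rows of $G_I$ and $G_J$, projected onto the orthogonal complement of those rows, form two independent $d\times d$ Gaussian matrices. Since $\E Y_j=j$ and $\E Y_j^2=j(j+2/\beta)$, we obtain
\[
\E X_IX_J=\prod_{j=d+1}^p\Big(1+\frac2{\beta j}\Big)=\int_0^1\xi^d\,\varpi(\xi)\,d\xi.
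\]
Here $\varpi=p+1$ for $\beta=2$, and $\varpi=(p+1)(p+2)(1-\xi)$ for $\beta=1$. In both cases $\int_0^1\varpi\le3p^2$.

Fix $\xi\in(0,1)$. Choose unit vectors $\phi_0,\phi_1\in\mathbb R^2$ with inner product $\sqrt\xi$. Let $\phi_I$ be the $n$-fold tensor product with $\phi_1$ in the positions of $I$ and $\phi_0$ elsewhere. Then $\langle\phi_I,\phi_J\rangle=\xi^d$. By \eqref{eq:CB}, it suffices to prove that
\begin{equation}\label{eq:tensor}
\log\Big\|\sum_{|I|=p}t_I(\zeta)\phi_I\Big\|\le\re Q(\zeta)+CD.
\end{equation}
The vector on the left is the coefficient of $z^p$ in $\bigotimes_j(\phi_0+zt_j(\zeta)\phi_1)$. Set
\[
s_+=-\frac{\nu_-}\nu\re\zeta,\qquad s_-=\frac{\nu_+}\nu\re\zeta=s_++\re\zeta,
\]
and let $|z|=e^{s_+}$. Let $\chi_+,\chi_-\in[0,\pi]$ be the absolute values of the principal arguments of $z$ and $ze^\zeta$. Then $\chi_++\chi_-\ge|\im\zeta|$. Define $f(\chi)=\arccos(\sqrt\xi\cos\chi)$ and $\alpha_\pm=f(\chi_\pm)$. Expanding the square shows that
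\[
\|\phi_0+zt_j(\zeta)\phi_1\|=\big|1+|t_j|e^{s_\pm+\iota\alpha_\pm}\big|\qquad\text{if }\pm t_j>0.
\]
Since $0\le f'\le1$ and $f(\pi-\chi)=\pi-f(\chi)$,
\[
\pi-\alpha_+-\alpha_-=f(\pi-\chi_-)-f(\chi_+)\le\max\{0,\pi-\chi_+-\chi_-\}\le\pi-|\im\zeta|.
\]
Hence \eqref{eq:Fup} applies with $\alpha=|\im\zeta|$, at every point of the circle $|z|=e^{s_+}$. By Cauchy's estimate, the left side of \eqref{eq:tensor} is at most
\[
-ps_++F(0)+\sum_\pm\big(p_\pm s_\pm+\tfrac12\nu_\pm s_\pm^2\big)-\tfrac12\nu_*(\im\zeta)^2+CD=\re Q(\zeta)+CD.\qedhere
\]
\end{proof}

A lower bound is needed only at $\zeta=0$, where the terms of \eqref{eq:CB} are nonnegative.

\begin{lemma}\label{lem:lower}
If $D\le\nu/C$ with $C$ sufficiently large, then $\E\big(H(0)e^{-Q(0)}\big)^{-1/4}\le Cp^Ce^{CD}$.
\end{lemma}

\begin{proof}
Let $Z=\sum_It_I(0)$. By \eqref{eq:F}, the function $F(s)-F(0)-ps$ is at least $-CD$ on $[-1,1]$ and is positive at $s=\pm1$. It vanishes at $0$, so it has a critical point $s_0\in(-1,1)$. Consider independent Bernoulli variables with success probabilities $|t_j|e^{s_0}/(1+|t_j|e^{s_0})$. Their sum has mean $F'(s_0)=p$, and it equals $p$ with probability $Ze^{ps_0-F(s_0)}$.

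If a sum of independent Bernoulli variables has an integer mean, that mean is a most likely value \cite{Darroch}. By Markov's inequality, our sum lies in $\{0,\dots,2p\}$ with probability at least $1/2$. It therefore equals $p$ with probability at least $1/(6p)$, and so $Z\ge e^{F(0)-CD}/(6p)$.

The ratio $H(0)/Z$ is a convex combination of the identically distributed variables $X_I$. By Jensen's inequality,
\[
\E\Big(\frac{H(0)}Z\Big)^{-1/4}\le\E X_I^{-1/4}=\prod_{j=1}^p\frac{(\beta j/2)^{1/4}\,\Gamma(\beta j/2-1/4)}{\Gamma(\beta j/2)}\le Cp^C,
\]
because the $j$th factor is finite and equals $1+O(1/j)$.
\end{proof}

The last ingredient is a version of Pleijel's formula \cite{Pleijel} for a strip.

\begin{lemma}\label{lem:pleijel}
Let $\mu\in[0,1]$ with $\mu\ne\frac12$, and let $f(\zeta)=\log(1-\mu+\mu e^\zeta)$ be the principal branch. For $0<\eta\le1$ and $\zeta_0=\iota(\pi-\eta)$,
\[
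\Big|\mathbf 1_{\{\mu>1/2\}}-\frac1\pi\im f(\zeta_0)-\frac\eta\pi\re f'(\zeta_0)\Big|\le\tan(\eta/2)\,\im f'(\zeta_0).
\]
\end{lemma}

\begin{proof}
Both sides vanish if $\mu\in\{0,1\}$. Otherwise let $y=\log(\mu/(1-\mu))\ne0$. Then
\[
f'(\iota(\pi-\chi))=\frac12+\frac{\sinh y+\iota\sin\chi}{2(\cosh y-\cos\chi)},
\]
and $\im f(\iota(\pi-\chi))\to\pi\mathbf 1_{\{\mu>1/2\}}$ as $\chi\downarrow0$. Integration over $0<\chi<\eta$ shows that the left side of the claim equals
\[
\frac1{2\pi}\int_0^\eta\frac{|\sinh y|\,(\cos\chi-\cos\eta)}{(\cosh y-\cos\chi)(\cosh y-\cos\eta)}\,d\chi
\le\frac{1-\cos\eta}{2(\cosh y-\cos\eta)}.
\]
Here we used $\int_0^\pi(\cosh y-\cos\chi)^{-1}d\chi=\pi/|\sinh y|$. The last expression is $\tan(\eta/2)\im f'(\zeta_0)$.
\end{proof}

The following theorem says that $G^*TG$ has nearly the same inertia as the $p$ entries of $T$ of largest modulus. The error depends on $p$ only through $\log p$, and it does not depend on $n$ or on the condition number of $T$.

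\begin{theorem}\label{thm:inertia}
There is $C=C(K)$ with the following property. If \eqref{eq:hyp} holds, $\ell\ge1+\log p$ and $D+\ell\le\nu/C$, then with probability at least $1-e^{-\ell}$,
\[
|\ind(G^*TG)-p_-|\le C\sqrt{\nu(D+\ell)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:hyp} at $y=-1$, more than $p$ entries of $T$ are nonzero. Hence, almost surely, $B=G^*(T_++T_-)G$ is positive definite and $G^*TG$ is nonsingular. Let $\mu_1,\dots,\mu_p\in[0,1]$ be the eigenvalues of $B^{-1/2}G^*T_-GB^{-1/2}$. None equals $1/2$, and
\[
\ind(G^*TG)=\#\{j:\mu_j>1/2\},\qquad H(\zeta)=H(0)\prod_{j=1}^p(1-\mu_j+\mu_je^\zeta).
\]
In particular, $g=He^{-Q}$ has no zero in $|\zeta|\le\pi$.

Let $D_1=D+\ell$, and let $\langle\cdot\rangle$ denote the mean over $|\zeta|=\pi$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower} and Markov's inequality, with probability at least $1-e^{-\ell}$,
\[
\langle|g|^2\rangle\le e^{CD_1},\qquad g(0)\ge e^{-CD_1}.
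\]
On this event, the mean value property and the concavity of the logarithm give
\[
\big\langle\big|\log|g|\big|\big\rangle=2\langle\log^+|g|\rangle-\log g(0)\le\log\big(1+\langle|g|^2\rangle\big)-\log g(0)\le CD_1.
\]
Take the branch of $\log g$ that is real at $0$. At $\zeta_0=\iota(\pi-\eta)$, the Schwarz integral formula yields $|\log g|\le CD_1/\eta$ and $|g'/g|\le CD_1/\eta^2$. Therefore
\[
\im\log H(\zeta_0)=p_-(\pi-\eta)+O(D_1/\eta),\qquad
\frac{H'(\zeta_0)}{H(\zeta_0)}=p_-+\iota\nu_*(\pi-\eta)+O(D_1/\eta^2).
\]
Summing Lemma~\ref{lem:pleijel} over $\mu_1,\dots,\mu_p$, we obtain $|\ind(G^*TG)-p_-|\le C(D_1/\eta+\nu\eta)$. Choose $\eta=\sqrt{D_1/\nu}$.
\end{proof}

\subsection{Number, location and residuals}

We return to a $(\delta,\Delta)$-regular step of FSI. Constants now depend only on $\delta$, and $C_0$ is chosen sufficiently large after all the others. Let $\ell\ge\log n$ and consider the range
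\begin{equation}\label{eq:range}
C_0\,\ell\le i\le\frac p{C_0(\Delta+\ell)}.
\end{equation}
We write
\[
\varepsilon=\Big(\frac1i+\frac{i(\Delta+\ell)}p\Big)^{1/2},\qquad h=e^{-\delta^2i/12}.
\]

Let $J=\{j:\lambda_j\in U_0\}$ and $\V_J=\operatorname{span}\{v_j:j\in J\}$. By (R2), $|J|<p$. The subspace $\V'=\V\cap\V_J^\perp$ almost surely has dimension $p'=p-|J|$. Multiply $G$ on the right by an orthonormal basis of $\ker G_J$, chosen as a function of $G_J$. The rows in $J$ become zero, and the other rows form a Gaussian matrix $G'$ with $p'$ columns. Hence the number of Ritz values of $\V'$ below $x$ is
\begin{equation}\label{eq:Nprime}
N'(x)=\ind\big((G')^*T(x)G'\big),\qquad T(x)=\diag\big(w_j(\lambda_j-x)\big)_{j\notin J}.
\end{equation}

\begin{lemma}\label{lem:count}
Let $x\in[a-\delta/2,b+\delta/2]$ and $N_0=\#\{j:\lambda_j<a-\delta,\ w_j>1\}$.
\begin{enumerate}
\item If \eqref{eq:range} holds, then $|N'(x)-N_0-\Phi(x)|\le C\varepsilon p/i$ with probability at least $1-e^{-3\ell}$.
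\item Suppose that $n\le p/\delta$, that $\|A\|\le1/\delta$, and that every interval $I\subset U_0$ contains at most $p|I|/\delta+\Delta$ eigenvalues. Then the conclusion of statement~1 holds with $N(x)-\#\{j\in J:\lambda_j<x\}$ in place of $N'(x)$, even if the lower bound in \eqref{eq:range} is weakened to $i\ge C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_\pm(y)$ be the counting functions of $T(x)$, and let $n_\pm^0$ be the number of $j\notin J$ with $\pm(\lambda_j-x)>0$ and $w_j>1$. We claim that
\begin{equation}\label{eq:levels}
n_\pm(y)=n_\pm^0+\sum_{\pm(x_s-x)>0}\nu_s\big(\log|x_s-x|-y\big)+O\big((\Delta+p/i^2)e^{|y|/2}\big).
\end{equation}
If $|y|>\delta^2i/4$, then $n\le e^{|y|/4}$ by \eqref{eq:range}. The left side and the main terms are $O(n(1+|y|))$, so the claim holds.

Let $|y|\le\delta^2i/4$. For $j\notin J$ we have $\big|\log|\lambda_j-x|\big|\le C\log n\le\delta^2i/4$. By (R2), an eigenvalue outside $U_0\cup\dots\cup U_M$ is therefore counted in $n_\pm(y)$ exactly when it is counted in $n_\pm^0$. On $U_s$, $s\ge1$, the function $i\psi(\lambda)+\log|\lambda-x|$ is strictly monotone in the same direction as $\psi$. By (R1), it takes the value $y$ at a point $\lambda^*$ with $|\lambda^*-x_s|\le C(1+|y|)/i$. Taylor's formula gives
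\[
\lambda^*-x_s=\frac{y-\log|x_s-x|}{i\psi'(x_s)}+O\Big(\frac{(1+|y|)^2}{i^2}\Big).
\]
The contribution of $U_s$ to $n_\pm(y)-n_\pm^0$ is the signed number of eigenvalues between $x_s$ and $\lambda^*$. By (R3), it equals $\nu_s(\log|x_s-x|-y)+O(\Delta+p(1+|y|)^2/i^2)$. This proves \eqref{eq:levels}.

Put $y_0=\nu^{-1}\sum_s\nu_s\log|x_s-x|=O(1)$. By \eqref{eq:Phi},
\[
\sum_{x_s<a}\nu_s\big(\log|x_s-x|-y_0\big)=\Phi(x)=-\sum_{x_s>b}\nu_s\big(\log|x_s-x|-y_0\big).
\]
We have $n_-^0=N_0$. Also $n_+^0+n_-^0=p'+O(\Delta)$, because $w_p=1$ and at most $M\Delta$ weights equal $1$. Thus $e^{-y_0}T(x)$ satisfies \eqref{eq:hyp} with
\[
p_-=N_0+\Phi(x),\qquad p_+=p'-p_-,\qquad \nu_\pm=\sum_{\pm(x_s-x)>0}\nu_s,\qquad D=C(\Delta+p/i^2).
\]
Theorem~\ref{thm:inertia}, with $3\ell$ in place of $\ell$, proves statement~1.

For statement~2, use \eqref{eq:N} and include the indices of $J$ in $n_\pm$ and $n_\pm^0$. If $|y|>\delta^2i/4$, then $n(1+|y|)\le Cp\,i^{-2}e^{|y|/2}$. If $|y|\le\delta^2i/4$, the indices outside $J$ are treated as before, now with $\log|\lambda_j-x|=O(1)$. An index $j\in J$ is missing from both $n_+(y)$ and $n_-(y)$ only if $|\lambda_j-x|\le e^{-3\delta^2i/4}$. There are at most $\Delta+Cp/i^2$ such indices. Hence \eqref{eq:levels} still holds, now with $n_-^0=N_0+\#\{j\in J:\lambda_j<x\}$ and $n_+^0+n_-^0=p+O(\Delta)$. The rest of the argument is unchanged.
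\end{proof}

We can now state the distribution law.

\begin{theorem}\label{thm:main}
Let step $i$ be $(\delta,\Delta)$-regular, let $\ell\ge\log n$, and assume \eqref{eq:range}. With probability at least $1-e^{-\ell}$, the following statements hold.
\begin{enumerate}
\item Every Ritz pair $(\theta,u)$ with $\theta\in[a,b]$ is either \emph{genuine}, meaning that $\|r\|\le h^2$, or \emph{spurious}, meaning that
\begin{equation}\label{eq:circle}
(\theta-L)(R-\theta)-\frac{C\ell}i\le\|r\|^2\le(\theta-x_1)(x_M-\theta)+\frac{C\ell}i.
\end{equation}
In the second case, $\|r\|^2\ge(\theta-a)(b-\theta)+\delta^2$.
\item For all $a\le x\le y\le b$, the number $S(x,y)$ of spurious Ritz values in $[x,y]$ satisfies
\begin{equation}\label{eq:law}
\bigg|S(x,y)-\sum_{x_s<a}\ \sum_{x_{s'}>b}\frac{\nu_s\nu_{s'}}\nu\log\frac{(y-x_s)(x_{s'}-x)}{(x-x_s)(x_{s'}-y)}\bigg|\le C\varepsilon\,\frac pi.
\end{equation}
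\item If no eigenvalue lies within $2h$ of $a$ or $b$, then there are exactly $n_e$ genuine pairs, and no Ritz value lies within $h$ of $a$ or $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $C_0$ is large, we may assume that $h\le e^{-10\ell}\le n^{-10}$ and $3h\le\delta/4$. We first specify three events.

The first is the event of Lemma~\ref{lem:conv}. On it, every unit vector of $\V_J$ lies within $e^{6\ell-\delta^2i/2}\le h^4$ of $\V$.

The second is that statement~1 of Lemma~\ref{lem:count} holds on a grid of $O(n)$ points in $[a-\delta/2,b+\delta/2]$, with mesh at most $1/n$ and including the endpoints. Since $N'$ is monotone and $\Phi'=O(p/i)$, the estimate then holds on the whole interval.

The third is that no Ritz value of $\V'$ lies within $2h$ of $a$, of $b$, or of an eigenvalue in $[a-\delta/4,b+\delta/4]$. We bound its failure probability by an estimate of Wegner type \cite{Wegner}. Let $x$ be one of these points. The matrices $T(x-3h)$ and $T(x+3h)$ have the same sign pattern, and their nonzero entries have ratios $1+O(h)$. By \eqref{eq:Nprime}, $N'(x\pm3h)$ are the values of one and the same function, with range in $[0,p]$, at the random matrices $|T(x\pm3h)|^{1/2}G'$. Comparing these matrices entry by entry shows that their laws are at total variation distance $O(n^2h)$. Hence
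\[
\mathbb P\big(N'(x+3h)\ne N'(x-3h)\big)\le\E N'(x+3h)-\E N'(x-3h)\le Cn^3h.
\]
The three events fail with total probability at most $2e^{-2\ell}+Cne^{-3\ell}+Cn^4h\le e^{-\ell}$, where we use $e^\ell\ge n\ge C_0$. Assume from now on that all three occur.

The orthogonal sum $\V_J\oplus\V'$ has dimension $p$ and is at distance at most $h^4$ from $\V$. Since $\V_J$ is invariant, the Ritz values of this sum are the $\lambda_j$ with $j\in J$ and the Ritz values of $\V'$. Match them in increasing order with the Ritz values of $\V$. Partners differ by at most $3nh^4<h$. Let $(\theta,u)$ be a Ritz pair of $\V$ with $\theta\in[a,b]$. Note that $r\perp\V$ and $\|A-\theta I\|\le2n$.

\emph{Suppose that the partner of $\theta$ is an eigenvalue.} By the third event, $\theta$ is at distance at least $h$ from all Ritz values of $\V'$. Let $P_J$ and $P'$ be the orthogonal projectors onto $\V_J$ and $\V'$, and write $u=u'+u''$ with $u'=P'u$. The vector $u''$ lies in $\V$ and is orthogonal to $\V'$, so $\|(I-P_J)u''\|\le h^4$. From $P'r=0$ and $P'AP_J=0$ we obtain
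\[
(P'AP'-\theta I)u'=-P'A(I-P_J)u''.
\]
Thus $\|u'\|\le nh^3$ and $\|(I-P_J)u\|\le2nh^3$, which gives $\|(I-P_J)r\|\le4n^2h^3$. Moreover, $\|P_Jr\|\le h^4\|r\|$ because $r\perp\V$. Therefore $\|r\|\le h^2$, and the pair is genuine.

\emph{Suppose that the partner of $\theta$ is a Ritz value of $\V'$.} Then $\theta$ is at distance at least $h$ from all eigenvalues. Put $\eta=20\ell/(\delta i)\le\delta$. Let $\lambda_j$ be at distance at least $\eta$ from every crossing, so that $|\log w_j|\ge20\ell$ by (R1) and (R2). We claim that $|v_j^*u|\le Cn^{-3}$. For $w_j<1$, this follows from statement~2 of Lemma~\ref{lem:conv}. For $w_j>1$, we use
\[
|\lambda_j-\theta|\,|v_j^*u|=|v_j^*r|\le2n\dist(v_j,\V).
\]
This gives $|v_j^*u|\le2ne^{-4\ell}/\delta$ if $j\notin J$, and $|v_j^*u|\le2nh^3$ if $j\in J$. The claim follows.

Since $u^*Au=\theta$, any real numbers $x'$ and $x''$ satisfy
\[
\|r\|^2-(\theta-x')(x''-\theta)=\sum_j(\lambda_j-x')(\lambda_j-x'')\,|v_j^*u|^2.
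\]
Take $(x',x'')=(L,R)$ or $(x_1,x_M)$. The indices covered by the claim contribute $O(n^{-3})$ to the sum. Every other eigenvalue lies within $\eta$ of a crossing, and so satisfies $(\lambda_j-L)(\lambda_j-R)\ge-C\eta$ and $(\lambda_j-x_1)(\lambda_j-x_M)\le C\eta$. This proves \eqref{eq:circle}. Since $L\le a-2\delta$, $R\ge b+2\delta$ and $C\ell/i\le\delta^2$, statement~1 follows.

The matching also shows that
\[
N'(y-h)-N'(x+h)\le S(x,y)\le N'(y+h)-N'(x-h).
\]
By the second event, both bounds equal $\Phi(y)-\Phi(x)+O(\varepsilon p/i)$. This is statement~2. Under the hypothesis of statement~3, no partner lies within $2h$ of $a$ or $b$. Hence no Ritz value lies within $h$ of these points, and a Ritz value belongs to $[a,b]$ exactly when its partner does.
\end{proof}

\begin{remark}
Take $\ell=\log n$ and keep $\delta$ fixed. For $\log n\ll i\ll p/(\Delta+\log n)$, both $\varepsilon$ and $\ell/i$ tend to zero. The spurious Ritz values then have the asymptotic density
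\[
\Phi'(x)=\sum_{x_s<a}\ \sum_{x_{s'}>b}\frac{\nu_s\nu_{s'}}\nu\,\frac{x_{s'}-x_s}{(x-x_s)(x_{s'}-x)},
\]
for real and complex starting blocks alike. For a fixed filter with two crossings, \eqref{eq:law} becomes \eqref{eq:intro}. In that case the two bounds in \eqref{eq:circle} agree to leading order, so the points $(\theta,\|r\|)$ approach the semicircle with diameter $[L,R]$.
\end{remark}

\section{Consequences for the algorithm}\label{sec:alg}

\subsection{Adaptive degrees}\label{sec:adaptive}

When the degree in \eqref{eq:filter} is computed from Ritz values, the product $q$ depends on $G$. However, the filters commute, so only polynomially many products can occur.

\begin{corollary}\label{cor:adaptive}
Let each $\rho^{(j)}$ be chosen from a fixed family of $k$ filters, by any rule that may depend on $G$. Fix $\delta$ and $\Delta$, and set $\ell_i=\log n+(k+2)\log(i+1)$. With probability at least $1-1/n$, the conclusions of Theorem~\ref{thm:main} hold with $\ell=\ell_i$ at every step $i$ that is $(\delta,\Delta)$-regular and satisfies \eqref{eq:range} with this $\ell$.
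\end{corollary}

\begin{proof}
There are at most $(i+1)^k$ products of $i$ filters. Apply Theorem~\ref{thm:main} to each product that satisfies its hypotheses. The total failure probability is at most $\sum_{i\ge1}(i+1)^ke^{-\ell_i}\le1/n$.
\end{proof}

Thus adapting the degree can change the constant in the $p/i$ law. It cannot change the order as long as the steps remain uniformly regular.

\subsection{Detection by residuals}

The test of \cite{XNLZ} accepts a Ritz pair in $[a,b]$ when $\|r\|<\tau_s$. Here $\tau_s$ is the smallest distance from a Ritz value in $[a,b]$ to an endpoint.

\begin{corollary}\label{cor:test}
Suppose that the conclusions of Theorem~\ref{thm:main} hold and that no eigenvalue lies within $2h$ of $a$ or $b$. Then the test accepts exactly the $n_e$ genuine pairs.
\end{corollary}

\begin{proof}
A genuine pair has $\|r\|\le h^2<h\le\tau_s$. A spurious pair has $\|r\|^2>(\theta-a)(b-\theta)\ge\tau_s^2$.
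\end{proof}

This is compatible with the examples discussed in \cite{JS,JL,Shao}. Those require an additional Ritz value very close to an eigenvalue, which the third event in the proof of Theorem~\ref{thm:main} excludes.

\subsection{Lifetime and the classical stopping criterion}\label{sec:stop}

Consider a sequence of problems with $n\to\infty$ that satisfies the following assumptions.
\begin{enumerate}
\item[(M1)] The spectrum lies in $[-1,1]$, and $|\#\{j:\lambda_j\in I\}-n\int_I\omega_0|\le\Delta$ for every interval $I$, where $1\le\Delta\le\sqrt n$. The probability density $\omega_0$ is fixed, and it is positive and $C^1$ on $(-1,1)$.
\item[(M2)] The interval $[a,b]\subset(-1,1)$, a real polynomial filter $\rho$ and a level $0<\gamma<\min_{[a,b]}|\rho|$ are fixed. The roots of $\rho^2-\gamma^2$ in $[-1,1]$ are simple, differ from $\pm1$, and occur on both sides of $[a,b]$.
\item[(M3)] $p/n\to\int_{\{|\rho|>\gamma\}}\omega_0$.
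\end{enumerate}
For example, the one-dimensional discrete Laplacian, shifted and scaled to have eigenvalues $\cos(j\pi/(n+1))$, satisfies (M1) with $\Delta=2$. For a nonconstant filter, the first two conditions on the roots exclude only finitely many levels.

Under these assumptions $|\rho(\lambda_p)|\to\gamma$, and $\psi=2\log|\rho/\rho(\lambda_p)|$ does not depend on $i$. Simple roots persist under a small change of level. Hence, for large $n$, every step is $(\delta,\Delta)$-regular with a fixed $\delta$ and $\omega=(n/p)\omega_0$. The additional hypotheses in statement~2 of Lemma~\ref{lem:count} also hold if $\delta$ is small enough.

Let $i_*$ be the first step at which $[a,b]$ contains a Ritz value and all Ritz pairs in $[a,b]$ have $\|r\|\le\tau$. This is the classical stopping criterion.

\begin{theorem}\label{thm:stop}
Assume (M1)--(M3), and let $\tau=n^{-t}$ with $t\ge1$ fixed. There are constants $c,C>0$, independent of $n$, such that with probability tending to one,
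\begin{equation}\label{eq:stop}
\frac{cn}{\Delta+\log n}\le i_*\le1+\frac{C\log n}{\log|\rho(\lambda_p)/\rho(\lambda_{p+1})|}.
\end{equation}
If no eigenvalue lies within $\tau$ of $a$ or $b$, then also with probability tending to one, the test of Corollary~\ref{cor:test} at step $\lceil C\log n\rceil$ accepts exactly $n_e$ pairs, all with $\|r\|\le\tau$.
\end{theorem}

\begin{proof}
Take $\ell=2\log n$. For the lower bound we consider three ranges of $i$.

First let $C_0\ell\le i\le cn/(\Delta+\log n)$, with $c$ small. Then $\varepsilon$ is small enough that \eqref{eq:law} gives $S(a,b)>0$. By a union bound, with probability at least $1-1/n$ every such step has a Ritz pair in $[a,b]$ with $\|r\|\ge\delta>\tau$.

Next let $C_1\le i\le C_0\ell$, with $C_1$ a large constant. Apply statement~2 of Lemma~\ref{lem:count} at $a$ and $b$. With probability tending to one, $[a,b]$ contains at least $n_e+c_1n/\log n$ Ritz values at every such step. Suppose that they all had residual norms at most $\tau$. Their residual matrix would have norm at most $\sqrt n\,\tau$. Kahan's theorem \cite[Chapter~11]{Parlett} matches Ritz values injectively with eigenvalues, to within the norm of the residual matrix. By (M1), there could then be at most $n_e+2\Delta+Cn^{3/2}\tau=n_e+O(\sqrt n)$ of them, a contradiction.

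Finally let $i<C_1$. For some $c_2>0$, at least $p+3c_2n$ eigenvalues satisfy $|\rho(\lambda_j)|\ge\gamma/2$. Cover $[a,b]$ by a fixed number of short intervals $I$, and choose $c_3>0$ so that at most $c_2n$ eigenvalues lie within $c_3$ of each $I$. For each $I$, choose a set $\mathcal K$ of $p+\lceil c_2n\rceil$ indices with $|\rho(\lambda_j)|\ge\gamma/2$ and $\dist(\lambda_j,I)\ge c_3$. Every unit vector $u=\rho(A)^iGz$ and every $\theta\in I$ satisfy
\[
\|(A-\theta I_n)u\|\ge c_3\Big(\frac{\gamma}{2\max_{[-1,1]}|\rho|}\Big)^i\,\frac{\sigma_{\min}(G_{\mathcal K})}{\|G\|}.
\]
By the Bai--Yin theorem \cite[Chapter~5]{BS}, $\sigma_{\min}(G_{\mathcal K})=\sqrt{|\mathcal K|}-\sqrt p+o(\sqrt n)$ and $\|G\|=\sqrt n+\sqrt p+o(\sqrt n)$ in probability. Hence every Ritz pair in $[a,b]$ has a residual norm bounded below by a positive constant. This completes the lower bound.

For the upper bound, use statement~3 of Lemma~\ref{lem:conv} at the first $i$ with $e^{6\ell}|\rho(\lambda_{p+1})/\rho(\lambda_p)|^i\le\tau/2$. At this step $\V$ is within $\tau/2$ of an invariant subspace, so all residual norms are at most $\tau$. The Ritz values are within $2\tau$ of $\lambda_1,\dots,\lambda_p$, so some lie in $[a,b]$. The last assertion follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:test}, with $C$ so large that $2h\le\tau$ and \eqref{eq:range} holds.
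\end{proof}

\begin{remark}
By (M1) and (M2), a short interval of length $y$ near $\log\gamma$ contains at most $Cny+M\Delta$ of the values $\log|\rho(\lambda_j)|$. Hence, among any $C\Delta$ consecutive block sizes satisfying (M3), at least one has $\log|\rho(\lambda_p)/\rho(\lambda_{p+1})|\ge c/n$. For these block sizes and $\Delta=O(\log n)$, \eqref{eq:stop} gives $cn/\log n\le i_*\le Cn\log n$. The lower bound is therefore sharp up to logarithmic factors.
\end{remark}

\subsection{An example}

Let $[a,b]=[-d,d]$, let the eigenvalue density be constant, and let $p=\mu n_e$. Suppose that $\rho$ is even and that the only crossings are $\pm\mu d$. Put $g=d\,|\rho'(\mu d)/\rho(\mu d)|$. Then $\nu_1=\nu_2=n_e/(4ig)$, and the leading terms in Theorem~\ref{thm:main} are
\[
S(a,b)\sim\frac{n_e}{4ig}\log\frac{\mu+1}{\mu-1},\qquad \|r\|\sim\sqrt{\mu^2d^2-\theta^2}.
\]
The default value in \cite{XNLZ} is $\mu=1.8$. For this value the count is about $0.31\,n_e/(ig)$, and the spurious residual norms lie between about $1.5d$ and $1.8d$. The \texttt{VCNT4000} experiment of \cite{XNLZ} has half-width $d=0.065$, which gives $0.097$ to $0.117$. This agrees with the reported level of $10^{-1}$. The comparison is only illustrative: we have not checked the hypotheses for that matrix, and we report no computations of our own.

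\section{Conclusions}\label{sec:concl}

We have determined the distribution of the spurious Ritz values of FSI from a Gaussian start, at regular steps in the range \eqref{eq:range}. Their number is asymptotically proportional to $p/i$. The constant and the density depend only on the crossings, on the logarithmic slope of the filter there, and on the local eigenvalue density. The same law holds when the degree is chosen adaptively from a finite family. Under the hypotheses of Theorem~\ref{thm:stop} with $\Delta=O(\log n)$, a residual test identifies the converged pairs after $O(\log n)$ steps, whereas the classical criterion needs a nearly linear number.

The constants in the error terms are not explicit, and the analysis does not include locking or rounding errors. It also remains open to describe the final stage, in which only $O(\Delta+\log n)$ spurious values are left, and to remove the logarithms from \eqref{eq:stop}.

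\end{document}
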